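\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Projected Barycenters and Strong Linear Mode Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independently trained neural networks are usually separated by loss barriers, which can be lowered by permuting neurons. The strong linear connectivity conjecture asks for one permutation per network that removes the barriers between all of the networks at once. Existing guarantees match neurons by optimal transport in the full weight space. In general they need a width exponential in the input dimension, and a tower of exponentials in the depth. This paper proves the conjecture for independently initialized deep ReLU classifiers at polynomial width. We project the neurons of all networks onto common subspaces of dimension one or two, and match them to a barycenter there. For $m$ networks with a fixed number $L\ge2$ of hidden layers and $N$ examples whose classes are $\delta$-separated, width $\mathrm{poly}(N/\delta)\log m$ makes the cross-entropy barrier exactly zero on the whole convex hull. Each permutation is computed before training and without seeing the other networks. Training is arbitrary within a neighborhood of the initialization that contains the kernel regime. We also show that regression behaves differently: under the squared loss, permuting each network separately requires exponential width.
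\end{abstract}

\noindent\textbf{\textit{Keywords---}} Linear Mode Connectivity, Model Merging, Wasserstein Barycenter, Curse of Dimensionality

\section{Introduction}

Averaging the weights of several neural networks is a basic operation in federated learning and model merging \cite{singh,ainsworth}. For independently initialized networks the average typically has a high loss. Entezari et al.\ \cite{entezari} conjectured that, for wide networks, this barrier is an artifact of the order in which the hidden neurons are listed. Sharma et al.\ \cite{sharma} separated two readings of this claim. \emph{Weak} connectivity allows a new permutation for every pair of networks. \emph{Strong} connectivity allows one permutation per network, which must connect it to all the others. It is the strong form that is relevant for merging more than two models. From experiments on triplets, Sharma et al.\ conjectured that it holds for sufficiently wide networks.

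The natural way to prove such a statement is to regard each layer as an empirical measure of neurons and to transport all of these measures to their Wasserstein barycenter. This approach suffers from the curse of dimensionality. Two samples of $h$ Gaussian neurons in $\R^d$ are close only when $h$ is exponential in $d$, and the dimension of the next layer is $h$ itself. We use an idea of Huang, Ma and Lai \cite{huang}, who project all input measures onto a \emph{common} low-dimensional subspace and solve the barycenter problem there. After such a matching, the networks agree on the common subspace and remain independent on its complement. Averaging keeps the first part and shrinks the second. We show that the subspaces can be chosen so that this shrinkage increases the margin of every example, for every choice of averaging weights.

\textbf{Related work:} For two networks with one hidden layer at initialization, \cite{entezari} bounds the deviation from linearity by $\tilde O(h^{-1/(2d+4)})$. The closest work to ours is by Ferbach et al.\ \cite{ferbach}. They treat pairs of two-layer mean-field networks trained by SGD, and pairs of deep networks with independent neurons. For a barrier $\epsilon$, their deep result needs widths that satisfy a recursion of the form $h_l\approx\epsilon^{-h_{l-1}}$, with smaller exponents if the weights are nearly low-dimensional. Zhan et al.\ \cite{zhan} obtain dimension-free pairwise rates in a two-layer teacher--student model. Fusion by full-dimensional barycenters was proposed in \cite{singh,akash}. The connectivity of many networks was studied empirically in \cite{ainsworth,sharma,sonthalia,ito}. The shrinkage of averaged weights was identified in \cite{jordan}, where it is a source of barriers. It was observed in \cite{benzing} that useful permutations can be found at initialization, and in \cite{qiu} that one can learn by permuting weights. We are not aware of a previous guarantee of strong connectivity at polynomial width for general data.

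\textbf{Contributions:} We establish the following results.

(i) We introduce the projection robust margin, a max-min quantity over two-dimensional projections. It is inverse polynomial for every finite dataset with separated classes. For linear and polynomial decision rules it does not depend on the dimension.

(ii) We propose the projected barycenter alignment (PBA) algorithm, which permutes each network on its own. We prove that it removes the barrier on the entire convex hull of $m$ networks. At fixed depth, the required width is polynomial in the number of projections and the inverse margin, logarithmic in $m$, and independent of $d$.

(iii) We prove that no method that permutes each network on its own can do the same for the squared loss, unless the width is exponential in the effective dimension of the data.

\section{Linear Mode Connectivity and Wasserstein Barycenter}

This section fixes the setting. We write $|\cdot|$ for the Euclidean norm, $\Delta^m$ for the probability simplex, $[m]=\{1,\dots,m\}$, and $\St(d,q)=\{U\in\R^{d\times q}:U^\top U=I\}$. The letters $c,C$ denote positive absolute constants whose values may change.

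An example is a pair $(x,y)$, where $x\in\R^d$ is a unit vector, $d\ge2$, and $y\in\{\pm1\}^K$. In a multiclass problem, $y_o=1$ exactly when $o$ is the correct class. A network with $L$ hidden layers of width $h$ has parameters $\theta=(W_1,\dots,W_{L+1})$, where $W_1\in\R^{h\times d}$, $W_{L+1}\in\R^{K\times h}$, and the other matrices are $h\times h$. With $\sigma(z)=\max\{z,0\}$, define
\begin{equation}\label{eq:net}
\phi_0=x,\qquad \phi_l=h^{-1/2}\sigma(W_l\phi_{l-1}),\qquad F(\theta;x)=h^{-1/2}W_{L+1}\phi_L .
\end{equation}
The output is $f=\alpha F$ for an arbitrary $\alpha>0$. At initialization all weights are independent $\mathcal N(0,1)$ variables. Since $\sigma$ is positively homogeneous, this covers all layerwise choices of the variance. The neural tangent scaling is $\alpha=2^{L/2}\sqrt h$. Permuting hidden layer $l$ means applying the same permutation to the rows of $W_l$ and the columns of $W_{L+1}$. This does not change $f$.

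A \emph{margin loss} is a function $\mathcal L(f,y)$ that is convex in $f$ and nonincreasing in each $y_of_o$. The softmax cross-entropy and the logistic, hinge and exponential losses are margin losses. Let $\mathcal R(\theta)$ be the average loss on the training set, and write $\theta_\lambda=\sum_k\lambda_k\theta^k$. The \emph{barrier} of $m$ networks is
\begin{equation}\label{eq:barrier}
\mathcal B(\theta^1,\dots,\theta^m):=\max_{\lambda\in\Delta^m}\Big\{\mathcal R(\theta_\lambda)-\sum_{k=1}^m\lambda_k\mathcal R(\theta^k)\Big\}\ \ge\ 0 .
\end{equation}
For $m=2$ this is the barrier of \cite{entezari}. Strong connectivity concerns only the edges of $\Delta^m$, so it follows from a bound on \eqref{eq:barrier}.

Let $\W$ be the 2-Wasserstein distance. A barycenter of $\mu^1,\dots,\mu^m$ minimizes $\frac1m\sum_k\W^2(\mu^k,\nu)$ over $\nu$. The relaxed projection robust barycenter of \cite{huang} solves
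\begin{equation}\label{eq:rprwb}
\max_{U\in\St(d,q)}\ \min_\nu\ \frac1m\sum_{k=1}^m\W^2\big(U^\top_\#\mu^k,\ U^\top_\#\nu\big).
\end{equation}
We keep the inner problem of \eqref{eq:rprwb}, in which one frame $U$ serves all the measures. We replace the criterion for choosing $U$ by one that is suited to classification.

\section{Projection Robust Margin}

Consider $m$ standard Gaussian neurons that share their projection $\xi=U^\top w$ and are otherwise independent. Their average with weights $\lambda$ is distributed as
\begin{equation}\label{eq:ws}
w_s(U):=U\xi+s\,(I-UU^\top)g,\qquad s=|\lambda|,
\end{equation}
where $\xi$ and $g$ are independent standard Gaussian vectors. A single network corresponds to $s=1$. The uniform average of many networks corresponds to $s\approx0$, where only the projected barycenter is left. We need features that separate the data for all values of $s$ at once.

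\begin{definition}\label{def:margin}
A \emph{separator} of size $J$ consists of frames $U_{o,j}\in\St(d,2)$ and measurable functions $\psi_{o,j}:\R^2\to[-1,1]$, for $o\in[K]$ and $j\in[J]$. It has \emph{margin} $\gamma\in(0,1]$ on an example $(x,y)$ if
\begin{equation}\label{eq:margin}
\min_{o\in[K]}\ \min_{s\in[0,1]}\ \frac{y_o}{J}\sum_{j=1}^J\E\Big[\psi_{o,j}(\xi)\,\sigma\big(\ip{w_s(U_{o,j})}{x}\big)\Big]\ \ge\ \gamma .
\end{equation}
The \emph{projection robust margin} of a dataset is the supremum of the margins that a single separator attains on all of its examples.
\end{definition}

The next proposition gives explicit separators in three cases. Part (b) places no restriction on the pattern of labels.

\begin{proposition}\label{prop:margin}
\begin{enumerate}
\item[(a)] Suppose that $y_o\ip{b_o}{x}\ge\gamma_0>0$ on all examples, for unit vectors $b_o$. Then there is a separator of size $1$ with margin $\gamma_0/\sqrt{2\pi}$.
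\item[(b)] Suppose that $N$ examples satisfy $\ip{x_i}{x_j}^2\le1-\delta^2$ whenever $y_i\ne y_j$, where $\delta\in(0,1]$. Then there is a separator of size $N$ with margin $\delta^3/(650N^4)$.
\item[(c)] Suppose that the inputs are padded so that their first coordinate is $1/\sqrt2$ and their last coordinate is $0$. Let $p\ge2$ be even, and suppose that $\frac{y_o}{J}\sum_{j}t_{o,j}\ip{b_{o,j}}{x}^p\ge\gamma_0>0$ on all examples. Here $|t_{o,j}|\le1$, and the $b_{o,j}$ are unit vectors with last coordinate $0$. Then there is a separator of size $J$ with margin $(\gamma_0/p)^{Cp}$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:shallow}
The features in \eqref{eq:margin} occupy the first hidden layer, and our algorithm needs one more hidden layer to use them. When $L=1$ we therefore assume linear separability. In that case, a separator with margin $\gamma$ means unit vectors $v_{0,o}\in\R^d$ with $y_o\ip{v_{0,o}}{x}\ge\gamma$, and we set $J=1$.
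\end{remark}

\section{The Projected Barycenter Alignment Algorithm}

The algorithm has two stages. The first stage builds a template from the separator and does not look at any network. The second stage aligns one network to the template.

\subsection{The Common Subspaces}

Let $n=\lfloor h/(JK)\rfloor$. Fix disjoint sets $G_{o,j}\subseteq[h]$ of size $n$, and put $B_o=\bigcup_jG_{o,j}$. For $l<L$, the \emph{neuron vector} $u_{l,i}$ is the $i$-th row of $W_l$. For $l=L$, it is the pair $u_{L,i}=(w_i,a_i)$ formed by the $i$-th row of $W_L$ and the $i$-th column of $W_{L+1}$. Each layer is divided into groups, and each group has a frame:
\begin{center}
\begin{tabular}{lll}
\hline
layer & group & frame\\
\hline
$l=1<L$ & $G_{o,j}$ & $U_{o,j}$\\
$1<l<L$ & $B_o$ & $v_{l-1,o}$\\
$l=L$ & $B_o$ & $(v_{L-1,o},\,e_o)/\sqrt2$\\
\hline
\end{tabular}
\end{center}
Here $e_o$ is a coordinate vector of $\R^K$, and the unit vectors $v_{l,o}$ are defined as follows.

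For every index $i$ in a group of layer $l$, draw an independent standard Gaussian \emph{reference point} $\xi_{l,i}$. Its dimension, one or two, is the number of columns of the frame. For $1\le l<L$, let $\tilde v_{l,o}\in\R^h$ vanish outside $B_o$, and set
\begin{equation}\label{eq:readout}
\tilde v_{1,o}(i)=\frac{\psi_{o,j}(\xi_{1,i})}{\sqrt h}\quad(i\in G_{o,j}),\qquad
\tilde v_{l,o}(i)=\frac{\sgn(\xi_{l,i})}{\sqrt h}\quad(i\in B_o,\ 1<l<L).
\end{equation}
Then $|\tilde v_{l,o}|\le1$. Let $v_{l,o}=\tilde v_{l,o}/|\tilde v_{l,o}|$, or any fixed unit vector if $\tilde v_{l,o}=0$. The groups, frames and reference points form the \emph{template}.

\subsection{Matching to the Barycenter}

In each group, the projected neurons of every network are a standard Gaussian sample in dimension at most two. The reference points are therefore an approximate barycenter of these samples, and they are available in advance. Algorithm \ref{alg:pba} transports one network to them. It solves $JK$ assignment problems in the first layer, and all other matchings are done by sorting.

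\begin{algorithm}[ht]
\caption{The PBA Algorithm}\label{alg:pba}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the template and the initial weights $\theta_0$ of one network.
\FOR{$l=1,\dots,L$}
\STATE Read the neuron vectors $u_{l,i}$ from the current weights.
\STATE For each group $G$ with frame $U$, find a permutation $\pi_l$ of $G$ that minimizes $\sum_{i\in G}|U^\top u_{l,\pi_l(i)}-\xi_{l,i}|^2$. Let $\pi_l$ fix the indices that belong to no group.
\STATE Permute layer $l$ by moving neuron $\pi_l(i)$ to position $i$.
\ENDFOR
\STATE \textbf{Output:} $\pi=(\pi_1,\dots,\pi_L)$, to be applied to the network after training.
\end{algorithmic}
\end{algorithm}

The case $L=K=1$ shows the mechanism. Here the algorithm sorts the neurons by $a+\ip{w}{v}$, where $v$ is a linear separator. In a single network, $a$ and $w$ are independent. In the average \eqref{eq:ws}, the sum $a+\ip wv$ keeps its variance, while the difference $a-\ip wv$ shrinks by the factor $s$. Hence $a$ and $\ip wv$ become positively correlated, and $\E[a\,\sigma(\ip wx)]=(1-s^2)\ip vx/4$ has the sign of the label.

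\section{Barrier Analysis}

We now state the guarantees. All proofs are in the appendix. We say that $\theta$ is \emph{$\omega$-close} to $\theta_0$ if $\|W_l-W_{0,l}\|_{\mathrm{op}}\le\omega\sqrt h$ for all $l\in[L+1]$. For comparison, a hidden matrix has operator norm about $2\sqrt h$ at initialization.

The first theorem and its corollary concern the PBA algorithm.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $m\ge2$ and $\beta\in(0,1)$. Suppose that a separator of size $J$ has margin $\gamma$ on $(x,y)$, and that
\begin{equation}\label{eq:param}
h\ \ge\ \Big(\frac{J(2K)^L}{\gamma}\Big)^{C_0}\log\frac m\beta,\qquad
\omega\ \le\ \Big(\frac{\gamma}{(2K)^L}\Big)^{C_0}.
\end{equation}
Draw $m$ independent initializations and, independently, one template. Let $\theta_0^1,\dots,\theta_0^m$ be the initializations after each has been permuted by Algorithm \ref{alg:pba}. With probability at least $1-\beta$, the following holds simultaneously for all $\theta^k$ that are $\omega$-close to $\theta_0^k$, all $\lambda\in\Delta^m$ and all $o\in[K]$:
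\begin{equation}\label{eq:main}
y_oF_o(\theta_\lambda;x)\ \ge\ \sum_{k=1}^m\lambda_k\,y_oF_o(\theta^k;x)+\frac{\gamma}{2(8K)^L}\Big(1-\max_k\lambda_k\Big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
(a) Let $L\ge2$, and let the training set be as in Proposition \ref{prop:margin}(b). For a sufficiently large absolute constant $C$, set $P=((2K)^LN/\delta)^{C}$, and suppose that $h\ge P\log(m/\beta)$. With probability at least $1-\beta$,
\[
\mathcal B(\theta^1,\dots,\theta^m)=0
\]
for every margin loss, every $\alpha>0$, and all $\theta^k$ that are $P^{-1}$-close to $\theta_0^k$. For the cross-entropy with $\alpha=2^{L/2}\sqrt h$, this covers every run of SGD whose step sizes sum to at most $\sqrt h/(2\cdot6^LP)$.

(b) Suppose that a separator has margin $\gamma$ on the support of a test distribution, and that \eqref{eq:param} holds with $\beta^2$ in place of $\beta$. With probability at least $1-\beta$, there is a set of examples of test mass at least $1-\beta$ on which
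\[
\mathcal L(f(\theta_\lambda;x),y)\le\sum_k\lambda_k\mathcal L(f(\theta^k;x),y)
\]
for every margin loss, all $\lambda\in\Delta^m$, and all $\theta^k$ that are $\omega$-close to $\theta_0^k$.
\end{corollary}

\begin{remark}
The number of networks may be exponential in $h$. The radius $\omega$ does not shrink with $h$, whereas kernel-regime analyses such as \cite{allenzhu} reach a small training loss at a relative distance that vanishes as $h$ grows. The networks may use different optimizers and stopping times. One permutation serves a whole trajectory, so we also obtain the connectivity along training that was observed in \cite{sharma}.
\end{remark}

Inequality \eqref{eq:main} is one-sided: it does not say that the averaged network reproduces the averaged predictions. The second theorem shows that the two-sided statement is false below exponential width, whichever permutations are used.

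\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $L=K=1$ and $f=\sqrt h\,F$. Consider any randomized procedure that draws a Gaussian initialization, moves each neuron vector by at most $c_0$, and permutes the neurons. Let $\theta,\theta'$ be two independent outputs. Let $x$ be an independent random unit vector, and let $\Sigma=\E\,xx^\top$. If $\log h\le c_0/\|\Sigma\|_{\mathrm{op}}$, then for all square-integrable functions $g,g'$,
\[
\E\Big(f\big(\tfrac{\theta+\theta'}2;x\big)-g(\theta,x)-g'(\theta',x)\Big)^2\ \ge\ \frac1{1600}.
\]
\end{theorem}

The procedure may depend on the dataset. It may also use a shared template, since we can condition on it. Taking $g+g'$ to be the regression target shows that the midpoint has a constant expected squared loss, even if both endpoints fit the data exactly. For isotropic inputs this holds up to width $e^{c_0d}$.

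\begin{remark}
Theorem \ref{thm:main} has three limitations. First, it concerns independent runs, as in the experiments of \cite{sharma}. It makes no claim about pairs selected adversarially from a set of likely solutions, which the formal statement in \cite{entezari} would also cover. Second, it does not cover training that moves the weights by a large fraction of their norm. Third, the template uses the labels, as do the loss-based permutation searches in \cite{ainsworth,ito}. In fact \eqref{eq:main} also holds for untrained networks, because the permutations plant a classifier in the barycenter. A vanishing barrier found by such a search therefore does not show that the networks have learned the same features.
\end{remark}

\section{Conclusion}

We have shown that matching neurons to a barycenter in common low-dimensional subspaces gives strong linear mode connectivity for deep ReLU classifiers. The barrier vanishes on the whole convex hull. At fixed depth, the width is polynomial in the size and inverse separation of the dataset, and logarithmic in the number of networks. For the squared loss, aligning each network separately cannot avoid the curse of dimensionality. We have not optimized the exponent $C_0$, which is large. Natural next questions are a polynomial dependence on the depth and the case of one hidden layer without linear separability.

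\appendix

\section{Preliminaries on Gaussian Measures}

We use the following standard facts.

\begin{enumerate}
\item[(F1)] A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\Lambda^2)}$. A standard Gaussian matrix with at most $h$ rows and columns has operator norm at most $3\sqrt h$, except with probability $e^{-h/2}$ \cite{vershynin}.
\item[(F2)] Consider $h$ independent variables whose sub-exponential norms are bounded by an absolute constant. For $\eta\le1$, their average deviates from its mean by more than $\eta$ with probability at most $2e^{-c\eta^2h}$ \cite{vershynin}.
\item[(F3)] The empirical measure $\mu_n$ of $n$ standard Gaussian points in dimension at most two satisfies $\E\,\W^2(\mu_n,\mathcal N(0,I))\le Cn^{-1/2}$ \cite[Theorem 1]{fournier}.
\item[(F4)] In any dimension, $\W^2(\mu,\mathcal N(0,I))\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))$ \cite{talagrand}.
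\end{enumerate}

We also use the representation
\begin{equation}\label{eq:fourier}
\sigma(z)=\frac z2+\frac{|z|}2=\frac z2+\frac1\pi\int_0^\infty\frac{1-\cos tz}{t^2}\,dt .
\end{equation}
If $(a,z)$ is a centered Gaussian pair, then odd functions of $a$ are uncorrelated with $|z|$. Therefore
\begin{equation}\label{eq:stein}
\E[a\,\sigma(z)]=\tfrac12\Cov(a,z),\qquad\text{and}\qquad
\E[\sgn(a)\,\sigma(z)]=\frac{\Cov(a,z)}{\sqrt{2\pi}}\quad\text{if }\E a^2=1 .
\end{equation}

\section{Proof of Proposition \ref{prop:margin}}

Let $z=\ip{w_s(U)}{x}$. Its variance is $r^2=s^2+(1-s^2)|U^\top x|^2$, so that $|U^\top x|\le r\le1$. If $u$ is the first column of $U$, then $\Cov(\xi_1,z)=\ip ux$. When $r>0$, let $\varrho=\ip ux/r$ be the correlation of $\xi_1$ and $z$.

\begin{proof}[Proof of (a)]
Take $u=b_o$ and $\psi(\xi)=\sgn(\xi_1)$, and apply \eqref{eq:stein}.
\end{proof}

\begin{proof}[Proof of (b)]
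Put $Q=N/\delta\ge1$. For each $j$ we first find a unit vector $u_j'\perp x_j$ such that $|\ip{u_j'}{x_i}|\ge1/Q$ whenever $y_i\ne y_j$. We use Bang's argument \cite{bang}. If there is no such $i$, any unit vector orthogonal to $x_j$ will do. Otherwise, for each such $i$, the component of $x_i$ orthogonal to $x_j$ has length at least $\delta$. Let $n_i$ be its direction. Choose signs $\epsilon_i$ that maximize the length of $b=\sum_i\epsilon_in_i$. The inequality $|b-2\epsilon_in_i|\le|b|$ gives $\ip b{\epsilon_in_i}\ge1$. Since $|b|\le N$, we can take $u_j'=b/|b|$.

Let $\Omega^2=16Q^3$ and $\psi(\xi)=\frac12(e^{-\Omega^2/2}-\cos\Omega\xi_1)$. This function is even, has mean zero, and is bounded by one. Set $U_{o,j}=(x_j,u_j')$ and $\psi_{o,j}=y_{j,o}\psi$. For $r>0$, the Gaussian characteristic function gives
\[
\E\big[\psi(\xi)(1-\cos(tz/r))\big]=\tfrac12e^{-(\Omega^2+t^2)/2}\big(\cosh(\varrho\Omega t)-1\big).
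\]
Together with \eqref{eq:fourier}, this yields
\[
\E[\psi(\xi)\sigma(z)]=\frac{r\,e^{-\Omega^2/2}}{\sqrt{8\pi}}H(\varrho\Omega),\qquad
H(b):=\sqrt{\frac2\pi}\int_0^\infty e^{-t^2/2}\,\frac{\cosh(bt)-1}{t^2}\,dt .
\]
For $r=0$ the expectation is zero. We have $H(0)=H'(0)=0$ and $H''(b)=e^{b^2/2}$. Hence $0\le H(b)\le e^{b^2/2}$, and
\[
H(\Omega)=\int_0^\Omega t\,e^{(\Omega-t)^2/2}\,dt\ \ge\ e^{\Omega^2/2}\int_0^{1/\Omega}te^{-\Omega t}\,dt\ \ge\ \frac{e^{\Omega^2/2}}{4\Omega^2}.
\]

Now evaluate \eqref{eq:margin} at $(x_i,y_i)$. The term $j=i$ has $r=\varrho=1$ for every $s$. The other terms with $y_j=y_i$ are nonnegative. If $y_j\ne y_i$, then $1-\varrho^2\ge\ip{u_j'}{x_i}^2/r^2\ge Q^{-2}$. The margin is therefore at least
\[
\frac1{\sqrt{8\pi}\,N}\Big(\frac1{64Q^3}-Ne^{-8Q}\Big)\ \ge\ \frac1{128\sqrt{8\pi}\,NQ^3}\ \ge\ \frac{\delta^3}{650N^4},
\]
where we used $N\le Q$ and $128Q^4\le e^{8Q}$.
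\end{proof}

\begin{proof}[Proof of (c)]
Note that $\gamma_0\le1$, and let $\tau^2=\gamma_0/(4p)$. For $b=b_{o,j}$, let $U_{o,j}$ have first column $u=\tau b+\sqrt{1-\tau^2}\,e_d$ and range $\mathrm{span}(u,e_1)$. The component of $u$ orthogonal to $e_1$ has squared length at least $1/2$, and its inner product with $x$ is at most $\tau$ in absolute value. Thus $\frac12\le|U_{o,j}^\top x|^2\le\frac12+2\tau^2$. With $R^2=(1+s^2)/2\in[\frac12,1]$, we obtain $R^2\le r^2\le R^2+2\tau^2$, and so
\[
1\ \ge\ (R/r)^{p-1}\ \ge\ 1-2p\tau^2=1-\gamma_0/2 .
\]
Let $\mathrm{He}_p$ be the monic Hermite polynomial. The coefficient $\sigma_p=\E[\mathrm{He}_p(\xi_1)\sigma(\xi_1)]=\mathrm{He}_{p-2}(0)/\sqrt{2\pi}$ satisfies $|\sigma_p|\ge1/\sqrt{2\pi}$. Moreover,
\[
\E[\mathrm{He}_p(\xi_1)\sigma(z)]=\sigma_p\,r\varrho^p=\sigma_p\,\tau^pR^{1-p}\,\ip bx^p\,(R/r)^{p-1}.
\]
Hence the unbounded functions $t_{o,j}\,\sgn(\sigma_p)\mathrm{He}_p(\xi_1)$ satisfy \eqref{eq:margin} with $\gamma_1=\gamma_0\tau^p/6$.

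Clipping $\mathrm{He}_p$ to $[-M,M]$ changes each expectation by at most $\E[\mathrm{He}_p(\xi_1)^2|z|]/M\le3^pp!/M$. Here we used Cauchy--Schwarz and the hypercontractive bound $\E\,\mathrm{He}_p^4\le9^p(p!)^2$. Take $M=2\cdot3^pp!/\gamma_1$, and divide the clipped functions by $M$. The resulting margin is at least $\gamma_1/(2M)\ge(\gamma_0/p)^{Cp}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

The proof has three parts. We first replace the aligned networks by ideal ones that agree exactly on the common subspaces, and we bound the output of a fixed average. We then extend this bound to all $\lambda$, with a small additive error. That error is too large near the vertices of $\Delta^m$, and there we remove it by linearization.

Fix the example $(x,y)$. Write $M_l=W_l/\sqrt h$ and $z_l=M_l\phi_{l-1}$, so that $\phi_l=\sigma(z_l)$ and $F=z_{L+1}$. Define
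\[
\|\theta\|:=\max\big\{|M_1x|,\|M_2\|_{\mathrm{op}},\dots,\|M_{L+1}\|_{\mathrm{op}}\big\},\qquad D:=(L+1)4^L,\qquad\Gamma:=\gamma(8K)^{-L}.
\]
This seminorm is invariant under permutations of the neurons, and $\omega$-closeness implies $\|\theta-\theta_0\|\le\omega$.

Let $U_{l,i}$ be the frame of the group that contains index $i$ in layer $l$. If there is no such group, set $U_{l,i}=0$. Let $u^k_{l,i}$ be the neuron vectors of the aligned initialization $\theta_0^k$, and define the residuals $g^k_{l,i}=(I-U_{l,i}U_{l,i}^\top)u^k_{l,i}$. The \emph{ideal network} $\tilde\theta^k$ has the neuron vectors $U_{l,i}\xi_{l,i}+g^k_{l,i}$.

The first lemma is the step at which the projections remove the dependence on the dimension.

\begin{lemma}\label{lem:ideal}
Given the template, the residuals $g^k_{l,i}$ are independent, with laws $\mathcal N(0,I-U_{l,i}U_{l,i}^\top)$. Moreover, if $n\ge C\eta^{-4}$, then $\max_k\|\theta_0^k-\tilde\theta^k\|\le\eta$, except with probability $mLJKe^{-n\eta^2/16}$.
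\end{lemma}

\begin{proof}
Given the template, the $m$ networks are processed independently. Consider one of them, and condition also on its weights in the layers before $l$. This fixes $\pi_{l-1}$. The neuron vectors read in step $l$ of Algorithm \ref{alg:pba} are then independent standard Gaussian vectors, so their projections are independent of their residuals. The permutation $\pi_l$ depends only on the projections, and it preserves each group. Hence it leaves the conditional law of the residuals unchanged. Induction on $l$ proves the first claim.

The frames of layer $l$ do not depend on the reference points of layer $l$. In a group $G$, the projections and the reference points are therefore two independent standard Gaussian samples of size $|G|\ge n$. Let $\W_G$ be the Wasserstein distance between their empirical measures. By (F3), $\E\W_G\le Cn^{-1/4}\le\eta/2$. Also, $\W_G$ is a $\sqrt{2/n}$-Lipschitz function of the two samples. By (F1), $\W_G\le\eta$ except with probability $e^{-n\eta^2/16}$.

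If this holds for all groups and all networks, then $\sum_i|u^k_{l,i}-U_{l,i}\xi_{l,i}-g^k_{l,i}|^2\le\eta^2h$ for all $k$ and $l$. The second claim follows because the Frobenius norm dominates the operator norm.
\end{proof}

The next lemma bounds the output of an average of ideal networks.

\begin{lemma}\label{lem:signal}
Let $h\ge JK$ and $\eta\le\Gamma/2$, and fix $\lambda\in\Delta^m$. Except with probability $CKLe^{-c\eta^2h}$,
\[
y_oF_o(\tilde\theta_\lambda)\ge\Gamma(1-|\lambda|^2)-\eta\qquad\text{for all }o\in[K].
\]
\end{lemma}

\begin{proof}
Put $s=|\lambda|$ and $\kappa=|B_o|/h\ge1/(2K)$, so that $\Gamma\le\gamma(\kappa/4)^L$. We reveal the reference points and residuals one layer at a time. The layers before $l$ determine $\phi_{l-1}$ and the frames of layer $l$. By Lemma \ref{lem:ideal}, given those layers, the pairs consisting of $\xi_{l,i}$ and the $i$-th neuron vector of $\tilde\theta_\lambda$ are independent over $i$ and distributed as in \eqref{eq:ws}. In particular, this neuron vector is a centered Gaussian with covariance
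\begin{equation}\label{eq:cov}
s^2I+(1-s^2)U_{l,i}U_{l,i}^\top\ \preceq\ I .
\end{equation}

Suppose that $|\phi_{l-1}|\le1$. Then $|\phi_l|^2$ is an average of $h$ conditionally independent terms with bounded sub-exponential norms. The same is true of $\ip{\tilde v_{l,o}}{\phi_l}$ when $l<L$, and of $F_o$ when $l=L$. The conditional mean of $|\phi_l|^2$ is at most $1/2$. By (F2), induction and a union bound, the following holds outside an event of the stated probability: $|\phi_l|\le1$ for all $l$, and each of these averages is within $\eta$ of its conditional mean.

Let $b_l=y_o\ip{v_{l,o}}{\phi_l}$. We claim that
\begin{equation}\label{eq:bl}
b_{L-1}\ge\gamma(\kappa/4)^{L-1}.
\end{equation}
For $L=1$ this is the assumption in Remark \ref{rem:shallow}. For $L\ge2$ we show by induction that $b_l\ge\gamma(\kappa/4)^l$ for $1\le l<L$. Since $|\tilde v_{l,o}|\le1$, it suffices to prove the same lower bound for $y_o\ip{\tilde v_{l,o}}{\phi_l}$. For $l=1$, the mean of this quantity is at least $\kappa\gamma$, by \eqref{eq:margin} and \eqref{eq:readout}. For $1<l<L$, its conditional mean is $\kappa b_{l-1}/\sqrt{2\pi}$, by \eqref{eq:stein}. In both cases the mean is at least $\frac32\gamma(\kappa/4)^l$, while $\eta\le\frac12\gamma(\kappa/4)^l$. This proves \eqref{eq:bl}.

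Finally, $F_o=\frac1h\sum_ia_{i,o}\,\sigma(\ip{w_i}{\phi_{L-1}})$. By \eqref{eq:cov}, the conditional covariance of $a_{i,o}$ and $\ip{w_i}{\phi_{L-1}}$ equals $\frac12(1-s^2)\ip{v_{L-1,o}}{\phi_{L-1}}$ for $i\in B_o$, and is zero for all other $i$. By \eqref{eq:stein} and \eqref{eq:bl}, the conditional mean of $y_oF_o$ is $\frac\kappa4(1-s^2)b_{L-1}\ge\Gamma(1-s^2)$.
\end{proof}

The third lemma is deterministic. It applies Maurey's sampling argument \cite{pisier} to whole networks, and it is the reason why the width depends on $m$ only through $\log m$.

\begin{lemma}\label{lem:maurey}
(a) If $\|\theta\|,\|\theta'\|\le4$, then $|z_l(\theta')-z_l(\theta)|\le D\|\theta'-\theta\|$ for all $l\le L+1$.

(b) Suppose that $\|\theta^k\|\le4$ for all $k$. Let $\hat\lambda$ be the empirical distribution of $r$ independent draws from $\lambda\in\Delta^m$. Then $\E|F(\theta_{\hat\lambda})-F(\theta_\lambda)|\le4D/\sqrt r$.
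\end{lemma}

\begin{proof}
We have $|\phi_l|\le4^l$ and $z_l'-z_l=M_l'(\phi_{l-1}'-\phi_{l-1})+(M_l'-M_l)\phi_{l-1}$, where primes refer to $\theta'$. Since $\sigma$ is 1-Lipschitz and $\phi_0'=\phi_0$,
\[
|z_l'-z_l|\le\sum_{j=1}^l4^{l-j}\,\big|(M_j'-M_j)\phi_{j-1}\big| .
\]
This gives (a). For (b), take $\theta=\theta_\lambda$ and $\theta'=\theta_{\hat\lambda}$. The vector $\phi_{j-1}$ does not depend on the draws. Hence $(M_j'-M_j)\phi_{j-1}$ is a centered average of $r$ independent vectors of length at most $4^j$, and its expected length is at most $4^j/\sqrt r$.
\end{proof}

The last lemma linearizes a network near its initialization. The proof counts the neurons whose activation changes, as in \cite{allenzhu}. We give it in full because we need a radius that does not depend on $h$.

\begin{lemma}\label{lem:linear}
Let $h\ge K$ and $\epsilon\in(0,1)$, and set
\[
\chi=\Big(\frac{\epsilon}{6D^2}\Big)^4,\qquad\tau=\frac{\chi}{2^{L+2}},\qquad\rho=\frac{\tau\sqrt\chi}{2D}.
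\]
Except with probability $CKLe^{-c\chi h}$, a Gaussian initialization $\theta_0$ has the following two properties. First, $\|\theta_0\|\le3$. Second, for each $o\in[K]$ there is a linear functional $\mathcal T$ such that
\[
|F_o(\theta')-F_o(\theta)-\mathcal T(\theta'-\theta)|\le\epsilon\|\theta'-\theta\|\qquad\text{whenever }\|\theta-\theta_0\|,\ \|\theta'-\theta_0\|\le\rho .
\]
Both properties are inherited by every permutation of $\theta_0$.
\end{lemma}

\begin{proof}
A superscript $0$ refers to $\theta_0$. Let $S_l$ be the diagonal matrix with entries $\mathbf 1\{z^0_{l,i}>0\}$. Define $q_L=(M^0_{L+1})^\top e_o$ and $q_{l-1}=(M_l^0)^\top S_lq_l$. Outside an event of the stated probability, three statements hold for all $l\in[L]$ and $o\in[K]$.

First, $\|\theta_0\|\le3$ by (F1). In particular, $|q_l|\le3^L$.

Second, at most $\chi h/2$ indices satisfy $|z^0_{l,i}|\le\tau/\sqrt h$. Indeed, (F2) gives $|\phi_l^0|^2\ge|\phi^0_{l-1}|^2/4$ in every layer, and hence $|\phi^0_{l-1}|\ge2^{-L}$. Given $\phi^0_{l-1}$, the variables $\sqrt h\,z^0_{l,i}$ are independent with law $\mathcal N(0,|\phi^0_{l-1}|^2)$. Each lies in $[-\tau,\tau]$ with probability at most $\chi/4$, and the Chernoff bound applies.

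Third, $|(q_l)_I|\le5\cdot3^L\chi^{1/4}$ for every $I\subseteq[h]$ with $|I|\le\chi h$. To see this, write $q_l=Ra/\sqrt h$, where $a$ is row $o$ of $W^0_{L+1}$ and the matrix $R$ is independent of $a$. There are at most $(e/\chi)^{\chi h}$ such sets $I$, and each satisfies $\E_a|(Ra)_I|\le\|R\|_{\mathrm{op}}\sqrt{\chi h}$. By (F1), except with probability $e^{-\chi h}$, all of them satisfy
\[
|(Ra)_I|\le3\|R\|_{\mathrm{op}}\sqrt{\chi h\log(e/\chi)}.
\]
The claim follows from $\|R\|_{\mathrm{op}}\le3^L$ and $\log(e/\chi)\le2\chi^{-1/2}$.

Now take $\theta,\theta'$ as in the statement. Let $\ell=\|\theta'-\theta\|$ and $A_l=M_l'-M_l$. Define the errors $E_l$ and $E_l'$ by
\[
z_l'-z_l=A_l\phi^0_{l-1}+M_l^0(\phi'_{l-1}-\phi_{l-1})+E_l,\qquad\phi_l'-\phi_l=S_l(z_l'-z_l)+E_l' .
\]
Then $E_l=A_l(\phi'_{l-1}-\phi^0_{l-1})+(M_l-M_l^0)(\phi'_{l-1}-\phi_{l-1})$. By Lemma \ref{lem:maurey}(a), $|E_l|\le2D\rho\ell$ and $|E_l'|\le|z_l'-z_l|\le D\ell$.

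The $i$-th entry of $E_l'$ vanishes if $z_{l,i}$, $z'_{l,i}$ and $z^0_{l,i}$ have the same strict sign. Each of $z_l$ and $z_l'$ differs from $z_l^0$ by more than $\tau/\sqrt h$ in at most $h(D\rho/\tau)^2=\chi h/4$ entries. By the second statement, $E_l'$ therefore has at most $\chi h$ nonzero entries.

Let $\mathcal T(\theta'-\theta)=e_o^\top A_{L+1}\phi_L^0+\sum_{l=1}^Lq_l^\top S_lA_l\phi^0_{l-1}$. Unrolling the recursion gives
\[
F_o(\theta')-F_o(\theta)-\mathcal T(\theta'-\theta)=e_o^\top E_{L+1}+\sum_{l=1}^Lq_l^\top(S_lE_l+E_l').
\]
By the third statement, the absolute value of the right side is at most
\[
\big(2(L+1)D^2\rho+5L\,3^LD\chi^{1/4}\big)\ell\ \le\ 6D^2\chi^{1/4}\ell=\epsilon\ell .
\]
The final assertion holds because permutations act linearly and preserve both $F$ and $\|\cdot\|$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
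Take $\epsilon=\Gamma/64$, and let $\chi$ and $\rho$ be as in Lemma \ref{lem:linear}. Set
\[
t_0=\frac\rho{16},\qquad\eta=\frac{\Gamma t_0}{36D},\qquad r=\lceil\eta^{-2}\rceil .
\]
Let $\Lambda_r\subseteq\Delta^m$ be the set of empirical distributions of $r$ points, so that $|\Lambda_r|\le m^r$. We work on the event where
\begin{itemize}
\item the bound of Lemma \ref{lem:ideal} holds;
\item the bound of Lemma \ref{lem:signal} holds for every $\lambda\in\Lambda_r$;
\item every $\theta_0^k$ has the properties in Lemma \ref{lem:linear};
\item $|F_o(\theta_0^k)|\le D\eta$ for all $k$ and $o$.
\end{itemize}
The last two items can be checked before the networks are permuted. For the last one, note that $F_o(\theta_0)$ has law $\mathcal N(0,|\phi_L|^2/h)$ given $\phi_L$, and that $|\phi_L|\le D$ when $\|\theta_0\|\le3$. If $n\ge C\eta^{-4}$, the total failure probability is at most
\[
mLJKe^{-n\eta^2/16}+Cm^rKLe^{-c\eta^2h}+CmKLe^{-c\chi h}+2mKe^{-\eta^2h/2}.
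\]
Each of $K$, $L$, $r$, $1/\eta$ and $1/\chi$ is at most $((2K)^L/\gamma)^C$, and $n\ge h/(2JK)$. For large enough $C_0$, condition \eqref{eq:param} therefore implies that $n\ge C\eta^{-4}$, that the failure probability is at most $\beta$, and that $\omega\le\eta$.

The rest of the argument is deterministic. Let $\theta^k$ be $\omega$-close to $\theta_0^k$. Then
\[
\|\theta^k\|\le4,\qquad\|\tilde\theta^k\|\le4,\qquad\|\theta^k-\tilde\theta^k\|\le2\eta,\qquad|F_o(\theta^k)|\le2D\eta .
\]
Fix $o$, and define
\[
\Phi(\lambda)=y_oF_o(\theta_\lambda)-\sum_k\lambda_ky_oF_o(\theta^k),\qquad t(\lambda)=1-\max_k\lambda_k\ \le\ 1-|\lambda|^2 .
\]
We must show that $\Phi(\lambda)\ge\Gamma t(\lambda)/2$.

\emph{Away from the vertices.} For $\hat\lambda\in\Lambda_r$, Lemmas \ref{lem:signal} and \ref{lem:maurey}(a) give
\[
y_oF_o(\theta_{\hat\lambda})\ge\Gamma(1-|\hat\lambda|^2)-\eta-2D\eta .
\]
For an arbitrary $\lambda$, draw $\hat\lambda$ as in Lemma \ref{lem:maurey}(b) and take expectations. Since $\E|\hat\lambda|^2\le|\lambda|^2+1/r$, we get
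\[
y_oF_o(\theta_\lambda)\ge\Gamma(1-|\lambda|^2)-2\eta-6D\eta .
\]
Hence $\Phi(\lambda)\ge\Gamma t(\lambda)-9D\eta=\Gamma t(\lambda)-\Gamma t_0/4$. In particular,
\begin{equation}\label{eq:bulk}
\Phi(\lambda)\ge\tfrac34\Gamma\,t(\lambda)\qquad\text{whenever }t(\lambda)\ge t_0 .
\end{equation}

\emph{Near a vertex.} If $t(\lambda)=0$, then $\Phi(\lambda)=0$. Suppose that $0<t(\lambda)<t_0$. Then $\lambda$ lies on a segment $\lambda^t=(1-t)e_k+t\lambda'$, $t\in(0,t_0]$, where $\lambda'\in\Delta^m$ and $\lambda'_k=0$. On this segment $t(\lambda^t)=t$ and $\theta_{\lambda^t}=\theta^k+tV$, where $V=\theta_{\lambda'}-\theta^k$ satisfies $\|V\|\le8$. All these networks are within $\eta+8t_0\le\rho$ of $\theta_0^k$. By Lemma \ref{lem:linear},
\[
\Big|\frac{F_o(\theta^k+tV)-F_o(\theta^k)}t-\mathcal T(V)\Big|\le8\epsilon\qquad\text{for all }t\in(0,t_0].
\]
The quantity $\sum_j\lambda^t_jF_o(\theta^j)-F_o(\theta^k)$ is proportional to $t$. Therefore, by \eqref{eq:bulk},
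\[
\frac{\Phi(\lambda^t)}t\ \ge\ \frac{\Phi(\lambda^{t_0})}{t_0}-16\epsilon\ \ge\ \frac{3\Gamma}4-\frac\Gamma4=\frac\Gamma2 .
\]
This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Suppose that \eqref{eq:main} holds at $(x,y)$. The monotonicity and convexity of a margin loss give
\[
\mathcal L(f(\theta_\lambda;x),y)\le\mathcal L\Big(\sum_k\lambda_kf(\theta^k;x),\,y\Big)\le\sum_k\lambda_k\mathcal L(f(\theta^k;x),y).
\]
For (a), use the separator of Proposition \ref{prop:margin}(b), apply Theorem \ref{thm:main} to each example with failure probability $\beta/N$, and average over the examples.

On the same event, $\|\theta_0^k\|\le3$ for every training input. While $\|\theta\|\le4$, the gradient of $\ip bf$ with respect to any $W_l$ has Frobenius norm at most $\alpha h^{-1/2}4^L|b|\le6^L|b|$. The gradient of the cross-entropy with respect to $f$ has length at most $2$. By induction on the steps, a run of SGD with total step size $T\le\sqrt h/(2\cdot6^LP)$ moves each matrix by at most $2\cdot6^LT\le\sqrt h/P$.

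For (b), the expected test mass of the examples on which the event of Theorem \ref{thm:main} fails is at most $\beta^2$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

A permutation carries at most $h\log h$ nats of information, so for a typical input the permuted pre-activations are still nearly Gaussian. We show that the two networks then interact in a way that neither can cancel alone. The statement is akin to the anti-concentration bound behind the Gap-Hamming problem \cite{chakrabarti}.

\begin{proof}
\emph{Coupling.} Let $(a,W)$ be the permuted initial weights of the first network, and let $(\hat a,\hat W)$ be its permuted final weights. A union bound over permutations shows that the law of $(a,W)$ has density at most $h!$ with respect to the standard Gaussian measure. Its relative entropy is thus at most $h\log h$. We apply the chain rule, and then (F4) conditionally on $a$. This gives, on an enlarged probability space, a standard Gaussian matrix $Z$ that is independent of $a$ and satisfies $\E\|W-Z\|_F^2\le2h\log h$. Primes denote an independent copy of all these variables, which describes the second network.

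Fix $x$, and let $z=\hat Wx$ and $\zeta=Zx$. Then $\zeta$ is a standard Gaussian vector independent of $a$. For a random vector $p\in\R^h$, write $\|p\|_q=(\frac1h\sum_i\E|p_i|^q)^{1/q}$. These norms are unchanged by random permutations of the coordinates. Taking $c_0\le1$, we see that $a,\hat a,z,\zeta$ all have $\|\cdot\|_8$ norm at most $C$. Put $\vartheta=\vartheta(x)=(c_0^2+\|z-\zeta\|_2^2)^{1/2}$. Then $\vartheta\le C$, and
\begin{equation}\label{eq:theta}
\E_x\vartheta^2\le3c_0^2+4\|\Sigma\|_{\mathrm{op}}\log h\le7c_0 .
\end{equation}

\emph{A test variable.} Let $s_j=a_j/(\E a_j^2)^{1/2}$. The family $(s_j\zeta_j)_j$ is centered and orthonormal in $L^2$, and so is $(\zeta_j')_j$. Hence
\[
T=h^{-1/2}\sum_js_j\zeta_j\zeta_j'
\]
satisfies $\E T^2=1$, and it is orthogonal to every function of one copy alone. The output at the midpoint and its Gaussian counterpart are
\[
Y=\frac1{4\sqrt h}\sum_i(\hat a_i+\hat a_i')\,\sigma(z_i+z_i'),\qquad
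Y^0=\frac1{4\sqrt h}\sum_i(a_i+a_i')\,\sigma(\zeta_i+\zeta_i').
\]
Gaussian integration by parts gives $\E[\sigma(\zeta_i+\zeta_i')\zeta_j\zeta_j']=\mathbf 1\{i=j\}/\sqrt{4\pi}$. Also, $\E[a_is_i]\ge\E|a_i|$ and $\E[a_i's_i]=(\E a_i)^2/(\E a_i^2)^{1/2}\ge0$. Since $\sum_i\E|a_i|=h\sqrt{2/\pi}$, we obtain
\begin{equation}\label{eq:ideal}
\E[Y^0T]\ \ge\ \frac{\sqrt{2/\pi}}{4\sqrt{4\pi}}\ >\ \frac1{20}.
\end{equation}

\emph{Comparison of $Y$ with $Y^0$.} Let $p$ depend only on the first copy, and let $p'$ depend only on the second. The Cauchy--Schwarz and Bessel inequalities give
\begin{equation}\label{eq:bessel}
\Big|\E\Big[T\,h^{-1/2}\sum_ip_ip_i'\Big]\Big|=\Big|\frac1h\sum_{i,j}\E[p_is_j\zeta_j]\,\E[p_i'\zeta_j']\Big|\le\|p\|_2\,\|p'\|_2 .
\end{equation}
We expand $Y$ and $Y^0$ using \eqref{eq:fourier}. In the linear part, the terms that involve only one copy are orthogonal to $T$. By \eqref{eq:bessel}, the other two terms contribute at most $C\vartheta$ to $|\E[(Y-Y^0)T]|$.

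For the integral, write $A=1-\cos tz$ and $S=\sin tz$, coordinatewise. Then
\[
(\hat a+\hat a')\big(1-\cos t(z+z')\big)=(\hat a+\hat a')(A+A'-AA'+SS')
\]
is a sum of eight products $pp'$. Every factor has $\|\cdot\|_2$ norm at most $C$. Since $|A|\le\min\{2,t^2z^2\}$ and $|S|\le t|z|$, every product also satisfies $\|p\|_2\|p'\|_2\le Ct^2$. The same bounds hold with $(a,\zeta)$ in place of $(\hat a,z)$.

Under this replacement, $A$ and $S$ change by at most $2$ pointwise and by at most $t\vartheta$ in $\|\cdot\|_2$. They therefore change by at most $\sqrt{2t\vartheta}$ in $\|\cdot\|_4$. By H\"older's inequality, every factor changes by at most $C(\vartheta+\sqrt{t\vartheta})$ in $\|\cdot\|_2$. Applying \eqref{eq:bessel} and splitting the integral at $t=\vartheta^{1/3}$, we get
\begin{equation}\label{eq:compare}
|\E[(Y-Y^0)T]|\le C\vartheta+C\int_0^\infty\frac{\min\{t^2,\ \vartheta+\sqrt{t\vartheta}\}}{t^2}\,dt\le C\vartheta^{1/3}.
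\end{equation}

\emph{Conclusion.} We now average over $x$ as well. By Cauchy--Schwarz, \eqref{eq:ideal}, \eqref{eq:compare} and \eqref{eq:theta},
\[
\big(\E(Y-g-g')^2\big)^{1/2}\ \ge\ \E[(Y-g-g')T]=\E[YT]\ \ge\ \frac1{20}-C(7c_0)^{1/6}.
\]
The right side is at least $1/40$ when $c_0$ is small enough.
\end{proof}

\end{document}
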